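\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\A}{\mathcal A}
\newcommand{\proofin}[1]{\par\noindent\emph{Proved in Section~\ref{#1}.}}

\title{Banded Coefficient Priors for Hilbert Space Approximation of Gaussian Processes, Their Derivatives, and Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert space approximation expands a stationary Gaussian process, observed on $[-W,W]$, in $K$ sine functions on a larger interval $[-L,L]$. For derivative covariances, Jensen and Hoffmann bound its error by a boundary term of order $L^{-1}$ plus a spectral tail, assuming a regular spectral density. We keep the basis and change the covariance of the coefficients. If each coefficient may be correlated with $m-1$ neighbors of the same parity on either side, the boundary term becomes $\tan^{2m}(\pi W/4L)$, up to factors polynomial in $m$. The bound holds for every $L>W$, every derivative and integral level, and every continuous stationary kernel for which those levels exist. Independent coefficients give order $L^{-2}$, and growing $m$ gives geometric decay on a fixed domain. A lower bound shows that no prior with the same bandwidth has a better worst-case rate. For Mat\'ern kernels, one expansion asymptotically attains the Karhunen--Lo\`eve error of all derivative levels simultaneously. For every analytic kernel the error is exponentially small in $K$. The bounds are uniform over long length-scales and give finite-rank posterior guarantees with the hyperparameters integrated out.
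\end{abstract}

\section{Introduction}

A Gaussian process fitted to one curve is often used to draw conclusions about its slope, curvature, or accumulated value. \citet{JH} collect these quantities in a differential ensemble and compute it with the Hilbert space Gaussian process (HSGP) of \citet{SS}. The curve is expanded in the first $K$ Dirichlet eigenfunctions of an interval $[-L,L]$ that contains the observation window $[-W,W]$. The coefficients are independent, and their variances are point values of the spectral density $S$. The basis does not depend on the kernel, so it is differentiated and integrated only once.

The cost is an error caused by the artificial boundary. Theorem~2 of \citet{JH} states that, if $S$ and $\omega^{a+b}S(\omega)$ are bounded and integrable with bounded and integrable derivatives, then the exact covariance $C$ and its approximation $\widetilde C$ satisfy
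\begin{equation}\label{eq:JH}
\bigl\|D_1^aD_2^b(C-\widetilde C)\bigr\|_\infty\le \frac{E_{a,b}}{L}+\frac1\pi\int_{\pi K/(2L)}^\infty\omega^{a+b}S(\omega)\dd\omega .
\end{equation}
The constant $E_{a,b}$ depends on the kernel. Reducing the first term requires a larger $L$, and $K$ must then grow in proportion just to retain the same frequencies. We show below that a sharper analysis cannot remove this difficulty: under these hypotheses, the exponent of $L$ is optimal for point values of $S$.

This paper removes it by choosing a different Gaussian law for the coefficients, with a banded covariance matrix. The basis and its transforms are unchanged. Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We replace $E_{a,b}/L$ by an explicit term with rate $\tan^{2m}(\pi W/4L)$, where $m$ is the bandwidth, and drop all regularity assumptions on the spectrum (Theorem~\ref{thm:upper}). The case $m=1$ has independent coefficients, gives order $L^{-2}$, and implies \eqref{eq:JH}.
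\item We prove that this rate is minimax optimal for every $L>W$ and every $m$, up to factors polynomial in $m$ and $1/\cos(\pi W/2L)$ (Theorem~\ref{thm:lower}).
\item We obtain rates in $K$ for Mat\'ern, rational quadratic, and squared exponential kernels that the usual weights cannot reach for any $L$. We also bound the error of nonlinear posterior summaries under a prior on the hyperparameters.
\end{enumerate}

\subsection{Related work}

The best existing bounds for the usual weights concern particular kernels. \citet{ZL} prove that the HSGP boundary error decays exponentially in $L$ for Mat\'ern and squared exponential kernels, with a Mat\'ern truncation error of order $(L/K)^{2\nu}$. \citet{Kh} analyze the Mat\'ern boundary error by the method of images, and \citet{BGR} treat equispaced Fourier grids. \citet{J} proves convergence of HSGP posteriors in $C^r$ norms under spectral regularity. All these results need $L\to\infty$, and the practical rules of \citet{RM} and \citet{JH} let $L$ grow with the length-scale.

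Other authors change the weights or the frequencies. Smooth periodization \citep{BCM} is exact for Mat\'ern-type spectra once the domain exceeds a kernel-dependent size, and so already gives the order $K^{-2\nu}$. \citet{HDS} use correlated Fourier features for half-integer Mat\'ern kernels, and \citet{CR} average features over frequency bins. Quadrature features adapt the frequencies to a kernel family \citep{MK,G}. They converge faster than geometrically for the squared exponential kernel and its derivatives \citep{An}. Our bound applies to all stationary kernels in one basis, with arbitrarily little padding.

The proof draws on two ideas from numerical analysis. The first is to approximate $e^{\ii\omega t}$ by $m$ neighboring harmonics, as in nonuniform fast Fourier transforms \citep{DR} and Fourier extension \citep{Huy}. The factor $\tan(\pi W/4L)$ comes from the latter theory, and \citet{HZ} give sharp bounds for that approximation problem. Used directly, it bounds the covariance error only by $\tan^m(\pi W/4L)$. The second idea is to write a high-order interpolant as a convex combination of interpolants on shifted stencils, as in weighted essentially non-oscillatory (WENO) schemes \citep{CFR,Ger}. We construct such weights for Chebyshev interpolation on a circular arc and use them as probabilities. This doubles the exponent while keeping the covariance banded and positive semidefinite.

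Section~\ref{sec:upper} gives the construction and its error bound, and Section~\ref{sec:lower} the lower bound. Sections~\ref{sec:rates} and~\ref{sec:post} derive rates and posterior bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Methods}

\paragraph{Notation.}
Fix $[t_0,t_1]\subseteq[-W,W]$ and $L>W$. Statements about optimality assume $[t_0,t_1]=[-W,W]$. Let $f_0$ be a centered Gaussian process with a continuous stationary covariance. By Bochner's theorem,
\[
C(s,t)=C(s-t)=\int_{[0,\infty)}\cos\omega(s-t)\,F(\mathrm d\omega)
\]
for a finite measure $F$. When a spectral density exists, $F(\mathrm d\omega)=S(\omega)\dd\omega/\pi$.

Following \citet{JH}, $\A^{[p]}$ is the derivative of order $|p|$ for $p\le0$, and the $p$-fold integral from $t_0$ for $p>0$. The level $f_p$ is $\A^{[p]}f_0$ plus, for $p>0$, a polynomial formed from independent Gaussian integration constants. The same polynomial and any known mean are added to the exact and approximate processes, so they cancel from all errors. We write $C^{[p,q]}=\A_1^{[p]}\A_2^{[q]}C$, and $\|\cdot\|_\infty$ for the supremum over $[t_0,t_1]^2$. The basis and the usual approximation are
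\[
\phi_k(t)=L^{-1/2}\sin\omega_k(t+L),\qquad \omega_k=\frac{k\pi}{2L},\qquad
\widetilde C(s,t)=\sum_{k=1}^KS(\omega_k)\phi_k(s)\phi_k(t).
\]
For an integer $m\ge1$, put
\[
\alpha=\frac{\pi W}{2L},\qquad \tau=\tan\frac\alpha2<1,\qquad h=\frac{4m^2}{W}+\frac2{L-W}.
\]
Each level has a boundary weight $u_p$ and a tail weight $v_p\le u_p$:
\begin{align*}
u_p(\omega)&=|p|!\,(\omega+h)^{|p|}, & v_p(\omega)&=\omega^{|p|}, && p\le0,\\
u_p(\omega)&=(2W)^p/p!, & v_p(\omega)&=u_p\min\{1,\,p/(W\omega)\}, && p>0.
\end{align*}

\subsection{Banded Expansions and Their Error}\label{sec:upper}

\begin{definition}[Banded expansion]
An $m$-banded expansion of rank $K$ is a process $\widehat f_0=\sum_{k=1}^K\beta_k\phi_k$ with $\beta\sim N(0,B)$, where $B_{kl}=0$ whenever $|k-l|\ge2m$. Its covariance is $\widehat C(s,t)=\sum_{k,l}B_{kl}\phi_k(s)\phi_l(t)$.
\end{definition}

The matrix $B$ is built one frequency at a time. We approximate $e^{\ii\omega t}$ by a random combination of a few neighboring basis functions. The key property is that the bias is as small as the \emph{square} of the typical error.

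\begin{lemma}[Random stencils]\label{lem:key}
For each $\omega\ge0$ there are explicit random functions $U_\omega$ and $V_\omega$, each taking at most $m+1$ values, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each value is a real combination of functions $\phi_k$ whose indices differ by at most $2m-2$ and satisfy $k<2L\omega/\pi+2m$. The indices are odd for $U_\omega$ and even for $V_\omega$.
\item The error $\Delta_\omega(t)=e^{\ii\omega t}-U_\omega(t)-\ii V_\omega(t)$ satisfies, for all $p\in\mathbb Z$ and $|t|\le W$,
\[
\bigl|\E\A^{[p]}\Delta_\omega(t)\bigr|\le\frac{64\,\tau^{2m}}{\cos\alpha}\,u_p(\omega),\qquad
\E\bigl|\A^{[p]}\Delta_\omega(t)\bigr|^2\le\frac{7744\,m\,\tau^{2m}}{\cos^2\alpha}\,u_p(\omega)^2 .
\]
\end{enumerate}
\proofin{s:key}
\end{lemma}

Let $K\ge2m-1$ and $\Omega=\pi(K+1-2m)/(2L)$. For $\omega\le\Omega$, the functions $U_\omega$ and $V_\omega$ have coefficient vectors $\mathbf U_\omega,\mathbf V_\omega\in\mathbb R^K$. Define
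\begin{equation}\label{eq:B}
B(\omega)=\E\bigl[\mathbf U_\omega\mathbf U_\omega^\top+\mathbf V_\omega\mathbf V_\omega^\top\bigr],\qquad
B=\int_{[0,\Omega]}B(\omega)\,F(\mathrm d\omega).
\end{equation}
This matrix is positive semidefinite and $m$-banded, and $B_{kl}=0$ when $k-l$ is odd. The function $B(\omega)$ does not depend on the kernel.

\begin{theorem}[Approximation of all ensemble blocks]\label{thm:upper}
Let $F$ be any finite measure, and let $L>W$, $m\ge1$, and $K\ge2m-1$. For all $p,q\in\mathbb Z$ with $\int\omega^{\max(-p,0)+\max(-q,0)}\dd F<\infty$, the expansion \eqref{eq:B} satisfies
\begin{equation}\label{eq:main}
\bigl\|C^{[p,q]}-\widehat C^{[p,q]}\bigr\|_\infty\le\varepsilon_m\int u_pu_q\dd F+\int_{(\Omega,\infty)}v_pv_q\dd F,
\end{equation}
where
\[
\varepsilon_m=\frac{8000\,m}{\cos^2(\pi W/2L)}\,\tan^{2m}\Bigl(\frac{\pi W}{4L}\Bigr).
\]
Moreover, $f_0$ and $\widehat f_0$ have a jointly Gaussian coupling, the same for all levels, under which the right side of \eqref{eq:main} with $q=p$ also bounds $\sup_t\E\{f_p(t)-\widehat f_p(t)\}^2$.
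\proofin{s:upper}
\end{theorem}

The moment condition only ensures that the block exists, so $F$ may have atoms or an irregular density. For fixed $m$, the boundary term is $O(L^{-2m})$. For fixed $L$, it decays geometrically in $m$. The tail term for derivative blocks is that of \eqref{eq:JH} once $2m-1$ basis functions are added. For example, with $L=2W$, a boundary error $\varepsilon$ and a cutoff $\Omega$ require $K=4W\Omega/\pi+O(\log(1/\varepsilon))$. The guarantee \eqref{eq:JH} requires $K$ of order $\Omega/\varepsilon$.

When $m=1$, the matrix $B$ is diagonal. If a density exists, then
\begin{equation}\label{eq:hat}
B_{kk}=\frac L\pi\int_{-\Omega}^{\Omega}\Bigl(1-\frac L\pi|\omega-\omega_k|\Bigr)_+S(\omega)\dd\omega .
\end{equation}
Thus replacing $S(\omega_k)$ by a triangular local average improves the boundary term from $L^{-1}$ to $L^{-2}$. Under the hypotheses of \eqref{eq:JH}, this replacement changes each derivative block by $O(L^{-1})$. Hence \eqref{eq:JH} follows from \eqref{eq:main} for $L\ge2W$, as checked in Section~\ref{s:upper}.

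\subsection{Optimality of the Boundary Term}\label{sec:lower}

The next result allows any rank and any dependence of $B$ on the kernel.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $L>W$, $m\ge1$, and an integer $a\ge0$. Let $C(s)=\cos\omega s$, where $\omega\in(\pi/L)(\mathbb Z+a/2)$ is sufficiently large. Then every $m$-banded expansion satisfies
\[
\bigl\|C^{[-a,-a]}-\widehat C^{[-a,-a]}\bigr\|_\infty\ge\frac{\tau^{2m}}{20000\,m^5}\,\omega^{2a}.
\]
Consequently, the minimax error $\mathcal E_m(L)=\sup_{C(0)=1}\inf_{K,B}\|C-\widehat C\|_\infty$ of $m$-banded expansions over continuous stationary kernels satisfies
\[
\frac{\tau^{2m}}{20000\,m^5}\le\mathcal E_m(L)\le\frac{8000\,m\,\tau^{2m}}{\cos^2\alpha}.
\]
\proofin{s:lower}
\end{theorem}

In particular, $\mathcal E_m(L)\asymp L^{-2m}$ as $L\to\infty$ for each $m$, and $\mathcal E_m(L)^{1/m}\to\tan^2(\pi W/4L)$ as $m\to\infty$ for each $L$. Restricting the supremum to kernels that satisfy the hypotheses of \eqref{eq:JH} does not affect these bounds. Indeed, $e^{-s^2/(2\rho^2)}\cos\omega s$ is such a kernel, and it tends to $\cos\omega s$ uniformly on the window as $\rho\to\infty$.

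\subsection{Rates in the Number of Basis Functions}\label{sec:rates}

We now choose $L$ and $m$ as functions of $K$. For an ensemble of order $r$, let $e_K$ be the largest error in \eqref{eq:main} over $|p|,|q|\le r$. None of the choices below depends on the kernel parameters.

\begin{corollary}[Rates for standard kernels]\label{cor:rates}
As $K\to\infty$, the expansion \eqref{eq:B} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a Mat\'ern kernel with $\nu>r$, take $L=W(1+K^{-1/4})$ and $m=\lceil K^{1/2}\rceil$. Then, for $0\le a,b\le r$,
\[
\bigl\|D_1^aD_2^b(C-\widehat C)\bigr\|_\infty\le\frac{1+o(1)}\pi\int_{\pi K/(2W)}^\infty\omega^{a+b}S(\omega)\dd\omega=O\bigl(K^{-(2\nu-a-b)}\bigr).
\]
For each $a\le r$, the error $\sup_t\E\{f_{-a}(t)-\widehat f_{-a}(t)\}^2$ is asymptotically equal to the smallest time-averaged mean-square error with which $f_{-a}$ can be approximated in any $K$-dimensional space of functions.
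\item For any kernel that is analytic at the origin, take $L=2W$ and $m=\lfloor K/4\rfloor$. Then $e_K=O(e^{-cK})$ for some $c>0$.
\item For the squared exponential kernel, take $L=K^{1/2}/\log^2K$ and $m=\lfloor(K-K/\log K)/2\rfloor$. Then $e_K\le\exp\{-(\frac12+o(1))K\log K\}$.
\end{enumerate}
\proofin{s:rates}
\end{corollary}

For comparison, we record what point values of $S$ can achieve. The argument uses the image formula for Dirichlet covariances, as in \citet{Kh}.

\begin{proposition}[Limits of the usual weights]\label{prop:point}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Some kernel satisfies the hypotheses of \eqref{eq:JH} for all $a,b$ and has $\|C-\widetilde C\|_\infty\ge L^{-1}(\log_3L)^{-2}$ for all $K$ and all large $L\in\{3,3^2,\ldots\}$.
\item For large $K$, the error $\inf_{L>W}\|C-\widetilde C\|_\infty$ is at least $c(\log K/K)^{2\nu}$ for a Mat\'ern kernel, at least $cK^{-2\chi}$ for the rational quadratic kernel $(1+s^2/\rho^2)^{-\chi}$ with $\chi>1/2$, and at least $\exp\{-(\pi/2+o(1))K\}$ for the squared exponential kernel. Here $c>0$ depends on the kernel and on $W$.
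\end{enumerate}
\proofin{s:rates}
\end{proposition}

Banding therefore improves the rate in all three families, however $L$ is tuned for the usual weights. For the rational quadratic kernel it turns a polynomial rate into an exponential one.

\subsection{Unknown Hyperparameters}\label{sec:post}

Consider a scale family $C(\cdot/\rho)$. For $p,q\le0$, the right side of \eqref{eq:main} is nonincreasing in $\rho$. The same holds at all levels if $v_p$ is replaced by $u_p$ for $p>0$. A choice of $(L,K,m)$ certified at $\rho_0$ is then valid for every $\rho\ge\rho_0$. In contrast, for the three families above and fixed $(L,K)$, the usual weights $\rho S(\rho\omega_k)$ tend to zero as $\rho\to\infty$, so the whole variance is lost.

Let $\vartheta$ collect the hyperparameters, with prior $\Pi$ and a measurable family of spectral measures $F_\vartheta$ having finite moments of order $2r$. Observe $Y_i=f_0(x_i)+\epsilon_i$ at $x_1,\ldots,x_n\in[t_0,t_1]$, with independent $N(0,\sigma^2)$ errors and $\sigma=\sigma(\vartheta)>0$. Let $b(\vartheta)^2$ be the maximum of the right side of \eqref{eq:main} over $p=q\in\{-r,\ldots,r\}$. Fix a probability measure $Q$ on $\{-r,\ldots,r\}\times[t_0,t_1]$, which may be discrete or continuous, and regard $\mathfrak f=(f_{-r},\ldots,f_r)$ as an element of $L^2(Q)$.

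\begin{proposition}[Posterior error after hyperparameter integration]\label{prop:post}
Let $\Psi(\vartheta,\mathfrak f)$ be measurable, bounded by one in absolute value, and $M$-Lipschitz in $\mathfrak f\in L^2(Q)$. Write $\widehat\E$ for expectation in the model that uses \eqref{eq:B}. Then, averaging over the exact marginal law of $Y$,
\[
\E\bigl|\E[\Psi\mid Y]-\widehat\E[\Psi\mid Y]\bigr|\le\int\Bigl(M+\frac{2\sqrt n}{\sigma}\Bigr)b(\vartheta)\,\Pi(\mathrm d\vartheta).
\]
If $(1+\sigma^{-1})\{\int(1+\omega^{2r})\dd F_\vartheta\}^{1/2}$ is $\Pi$-integrable and $m=\lfloor K/4\rfloor$, this bound tends to zero as $K\to\infty$ for every fixed $L>W$.
\proofin{s:post}
\end{proposition}

\section{Discussion}\label{sec:disc}

The HSGP boundary error comes from the law of the coefficients and is not a limitation of the sine basis. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine how fast it disappears as correlation between neighboring coefficients is allowed.

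The construction extends to boxes by tensor products. If $C(s)=\int_{[0,\infty)^N}\prod_i\cos(\omega_is_i)\dd F$, take $B=\int_{[0,\Omega]^N}\bigotimes_iB(\omega_i)\dd F$. Applying \eqref{eq:main} to a point mass in each coordinate bounds the covariance error on $[-W,W]^N$ by $\{(1+\varepsilon_m)^N-1\}C(0)$ plus the mass of $F$ outside $[0,\Omega]^N$.

There are several limitations. Forming $B$ requires $O(Km)$ spectral integrals instead of $K$ evaluations of $S$, followed by a banded factorization costing $O(Km^2)$. We have not studied its conditioning or run numerical experiments, and the constants are not optimized. The upper and lower bounds differ by a factor of order $m^6/\cos^2\alpha$. Finally, optimality in Theorem~\ref{thm:lower} is a worst-case statement. For one rapidly decaying kernel and fixed $m$, the usual weights can have the smaller boundary error when $L$ is large, and the gains in Corollary~\ref{cor:rates} rely on letting $m$ grow.

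\appendix
\renewcommand{\thesection}{S}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\section{Supplementary Material}

Throughout, $\theta=\pi t/L$, so the window is $|\theta|\le2\alpha<\pi$. We use two standard facts about the Chebyshev polynomial $T_n$ \citep{Riv}. First, $|T_n^{(j)}|\le T_n^{(j)}(1)$ on $[-1,1]$. Second, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $T_n(z)$ on $[-z,z]$ for $z\ge1$. We also use $T_n(1/\sin\varphi)=\frac12\{\cot^n(\varphi/2)+\tan^n(\varphi/2)\}$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{s:key}

Steps 1 to 5 approximate $e^{\ii y\theta}$, for fixed $|y|<1/2$, by exponentials with half-integer frequencies. Step 6 shifts the result to frequency $\omega$.

\paragraph{Step 1: a Chebyshev weight.}
Let $\mathcal D=\{-m/2,-m/2+1,\ldots,m/2\}$, $\lambda=1/\sin\alpha$, and
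\[
A(\eta)=T_m\bigl(\lambda\cosh(\eta/2)\bigr)=\sum_{j\in\mathcal D}a_je^{j\eta}.
\]
Then $a_j=a_{-j}$ and $a_{\pm m/2}>0$. All $a_j$ are nonnegative. To see this, take the transfer matrix of the Ising chain,
\[
Z=\begin{pmatrix}\lambda e^{\eta/2}&\sqrt{\lambda^2-1}\\ \sqrt{\lambda^2-1}&\lambda e^{-\eta/2}\end{pmatrix}.
\]
It has determinant one, so $2A(\eta)=\operatorname{tr}Z^m$, and its entries have nonnegative coefficients. Put $A_0=A(0)$. Since $T_m(z)/z$ is nondecreasing on $[1,\infty)$,
\begin{equation}\label{eq:A}
A(\eta)\ge A_0\cosh(\eta/2)\quad(\eta\in\mathbb R),\qquad A_0^{-2}\le4\tau^{2m}.
\end{equation}
For real $\eta$, the numbers $w_j(\eta)=a_je^{-j\eta}/A(\eta)$ form a probability vector on $\mathcal D$.

\paragraph{Step 2: the stencils.}
Let $c_y=\cos(\pi y)/(2\pi)$. The measure $\mu(\mathrm d\eta)=c_ye^{y\eta}\dd\eta/\cosh(\eta/2)$ on $\mathbb R$ has total mass one. For bounded $g$ and $|\operatorname{Re}\theta|<\pi$, put
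\[
\langle g\rangle=c_y\int_{\mathbb R}\frac{e^{y\eta}g(\eta)}{\cosh((\eta-\ii\theta)/2)}\dd\eta .
\]
Then $\langle1\rangle=e^{\ii y\theta}$. This follows by translation when $\ii\theta$ is real, and by analytic continuation in general. Set $\zeta=\ii(\theta-\pi)$ and $X=\eta-\zeta$. Because $\sinh(X/2)=\ii\cosh((\eta-\ii\theta)/2)$, we have
\begin{equation}\label{eq:id}
\frac{e^{(k+1/2)X}-e^{(k-1/2)X}}{\cosh((\eta-\ii\theta)/2)}=2\ii e^{kX},\qquad
\frac{A(\zeta)}{A(\eta)}=\sum_{j\in\mathcal D}w_j(\eta)e^{jX}.
\end{equation}
Also $A(\zeta)=T_m(\sin(\theta/2)/\sin\alpha)$. For $d\in\mathcal D$, define
\[
\delta_d(\theta)=\Bigl\langle\frac{A(\zeta)}{A(\eta)}e^{dX}\Bigr\rangle,\qquad
\delta_*(\theta)=\Bigl\langle\frac{A(\zeta)^2}{A(\eta)^2}\Bigr\rangle,\qquad
P_d(\theta)=e^{\ii y\theta}-\delta_d(\theta).
\]
By \eqref{eq:id}, $P_d=\sum_j\langle w_j(1-e^{(d+j)X})\rangle$, and each $d+j$ is an integer. Telescoping the first identity in \eqref{eq:id} writes the $j$th summand as a sum of terms
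\[
\pm2c_y\,\ii e^{\ii\pi k}\,e^{-\ii k\theta}\int e^{(y+k)\eta}w_j(\eta)\dd\eta,
\]
over half-integers $k$ strictly between $0$ and $d+j$. The integrals converge because $k-j$ lies between $-j$ and $d$, at distance at least $1/2$ from both, so $|y+k-j|<m/2$. Moreover $\ii e^{\ii\pi k}=\pm1$. Thus $P_d$ is a real combination of $e^{-\ii k\theta}$ over the $m$ half-integers $k$ in $(d-m/2,d+m/2)$.

\paragraph{Step 3: the probabilities.}
For $k\in\mathcal D'=\{-(m-1)/2,\ldots,(m-1)/2\}$, put
\[
H_k=\sum_{j>k}w_j,\qquad M_k=\int\frac{e^{(y+k)\eta}}{A(\eta)}\dd\eta,\qquad
\mu_k(\mathrm d\eta)=\frac{e^{(y+k)\eta}}{M_kA(\eta)}\dd\eta,\qquad G_k=\int H_k\dd\mu_k .
\]
Here $M_k<\infty$ since $|y+k|<m/2$. Set $G_{-(m+1)/2}=1$, $G_{(m+1)/2}=0$, and
\[
\gamma_d=G_{d-1/2}-G_{d+1/2},\qquad d\in\mathcal D .
\]
These numbers sum to one. The function $H_k$ is decreasing, because in
\[
\frac{H_k(\eta)}{1-H_k(\eta)}=\frac{\sum_{j>k}a_je^{-(j-k)\eta}}{\sum_{j<k}a_je^{(k-j)\eta}}
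\]
the numerator decreases and the denominator increases. The density $\mathrm d\mu_{k+1}/\mathrm d\mu_k\propto e^\eta$ is increasing. Chebyshev's association inequality therefore gives
\[
G_{k+1}\le\int H_k\dd\mu_{k+1}\le\int H_k\dd\mu_k=G_k\qquad(k,k+1\in\mathcal D').
\]
Since also $0\le G_k\le1$, all $\gamma_d$ are nonnegative.

Next, \eqref{eq:id} gives $\delta_{k+1/2}-\delta_{k-1/2}=2\ii c_yA(\zeta)e^{-k\zeta}M_k$. Summation by parts gives
\[
\frac{A(\zeta)}{A(\eta)}=e^{-mX/2}+\sum_{k\in\mathcal D'}H_k(\eta)\bigl(e^{(k+1/2)X}-e^{(k-1/2)X}\bigr).
\]
Multiply by $A(\zeta)/A(\eta)$ and apply $\langle\cdot\rangle$. The $k$th summand becomes $2\ii c_yA(\zeta)e^{-k\zeta}M_kG_k$, and hence
\begin{equation}\label{eq:mean}
\delta_*=\delta_{-m/2}+\sum_{k\in\mathcal D'}G_k(\delta_{k+1/2}-\delta_{k-1/2})=\sum_{d\in\mathcal D}\gamma_d\delta_d .
\end{equation}

\paragraph{Step 4: the second moment.}
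Let $R_d=\int e^{d\eta}A(\eta)^{-1}\mu(\mathrm d\eta)$. We claim that
\begin{equation}\label{eq:var}
\gamma_dR_d^2\le4A_0^{-2},\qquad d\in\mathcal D .
\end{equation}
For $d=0$ this follows from \eqref{eq:A}. Replacing $(y,\eta)$ by $(-y,-\eta)$ turns $G_k$ into $1-G_{-k}$, and so turns $(\gamma_d,R_d)$ into $(\gamma_{-d},R_{-d})$. It remains to treat $d\ge1/2$. Put $k=d-1/2$. Then $\gamma_d\le G_k$, and $R_d\le2c_yM_k$ because $1/\cosh(\eta/2)\le2e^{-\eta/2}$. Therefore
\[
\gamma_dR_d^2\le2c_yM_kG_kR_d=\iint\frac{2\cosh(\eta/2)\,e^{-\eta/2}\,e^{d(\eta+\eta')}H_k(\eta)}{A(\eta)A(\eta')}\,\mu(\mathrm d\eta)\,\mu(\mathrm d\eta').
\]
If $\eta+\eta'\le0$, then $e^{d(\eta+\eta')}H_k(\eta)\le e^{(\eta+\eta')/2}$, and the integrand is at most $2\cosh(\eta/2)e^{\eta'/2}/\{A(\eta)A(\eta')\}$. If $\eta+\eta'>0$, then
\[
e^{d(\eta+\eta')}H_k(\eta)\le\sum_{j\ge d}e^{j(\eta+\eta')}w_j(\eta)\le\frac{A(\eta')}{A(\eta)},
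\]
and the integrand is at most $2\cosh(\eta/2)e^{-\eta/2}/A(\eta)^2$. By \eqref{eq:A}, both bounds are at most $4A_0^{-2}$. This proves \eqref{eq:var}.

\paragraph{Step 5: bounds near the window.}
Let $t\in\mathbb C$ lie within $1/h$ of $[-W,W]$. Then $\theta$ lies within $\varrho=\pi/(Lh)$ of $[-2\alpha,2\alpha]$, where $\varrho\le\alpha/(2m^2)\le\pi/(4m^2)$. Since $\sin\alpha\ge2\alpha/\pi$, the distance from $\sin(\theta/2)/\sin\alpha$ to $[-1,1]$ is at most
\[
\frac{\varrho\cosh(\varrho/2)}{2\sin\alpha}\le\frac{\pi\cosh(\pi/8)}{8m^2}\le\frac1{2m^2}.
\]
Taylor expansion of $T_m$ gives $|A(\zeta)|\le T_m(1+1/(2m^2))\le T_m(\cosh(1/m))=\cosh1$. Further, $|\operatorname{Re}t|\le(L+W)/2$ implies $\cos(\operatorname{Re}\theta/2)\ge\frac12\cos\alpha$. The inequality $|\cosh(z+\ii z')|\ge\cosh z\,|\cos z'|$ for real $z,z'$ then yields
\[
|\cosh((\eta-\ii\theta)/2)|\ge\tfrac12e^{-\varrho/2}\cosh(\eta/2)\cos\alpha .
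\]
Finally, $|e^{-d\zeta}|\le e^{m\varrho/2}$ and $|e^{-\ii y\theta}|\le e^{\varrho/2}$. Both $2e^{3\pi/8}\cosh1$ and $2e^{\pi/4}\cosh^21$ are less than $11$, so
\begin{equation}\label{eq:cplx}
|e^{-\ii y\theta}\delta_d(\theta)|\le\frac{11R_d}{\cos\alpha},\qquad
|e^{-\ii y\theta}\delta_*(\theta)|\le\frac{11}{A_0^2\cos\alpha}.
\end{equation}
If an analytic function $g$ is bounded by one on this neighborhood, then
\begin{equation}\label{eq:cauchy}
\bigl|\A^{[p]}(e^{\ii\omega\cdot}g)(t)\bigr|\le u_p(\omega),\qquad|t|\le W.
\end{equation}
For $p\le0$ this follows from the Leibniz rule and Cauchy's estimate $|g^{(j)}|\le j!\,h^j$. For $p>0$ it follows by integration.

\paragraph{Step 6: conclusion.}
Let $x=L\omega/\pi$, and let $\mathbb L$ be $\mathbb Z+1/2$ or $\mathbb Z$. If $x\in\mathbb L$, set $g_{\mathbb L}=e^{\ii x\theta}$. Otherwise write $x=n_0+y$ with $n_0+1/2\in\mathbb L$ and $|y|<1/2$, so that $n_0\ge0$. Set $g_{\mathbb L}=e^{\ii n_0\theta}P_d(\theta)$ with probability $\gamma_d$. In both cases $g_{\mathbb L}$ is a real combination of $e^{\ii n\theta}$ over at most $m$ consecutive $n\in\mathbb L$ with $|n|<x+m$. With independent choices for the two lattices, define
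\[
U_\omega=\operatorname{Re}g_{\mathbb Z+1/2},\qquad V_\omega=\operatorname{Im}g_{\mathbb Z}.
\]
For half-integers $n$ we have $\cos n\theta=\pm L^{1/2}\phi_{2|n|}(t)$. For nonzero integers $n$ we have $\sin n\theta=\pm L^{1/2}\phi_{2|n|}(t)$. This proves (i).

When $x\notin\mathbb L$, the error $e^{\ii\omega t}-g_{\mathbb L}$ equals $e^{\ii\omega t}e^{-\ii y\theta}\delta_d(\theta)$. Apply $\A^{[p]}$ to it and use \eqref{eq:A} and \eqref{eq:mean}--\eqref{eq:cauchy}. The mean has modulus at most $44\tau^{2m}u_p/\cos\alpha$. The second absolute moment is at most $121\cdot16(m+1)\tau^{2m}u_p^2/\cos^2\alpha$. Combining the two lattices multiplies these bounds by $\sqrt2$ and $2$, respectively. Since $m+1\le2m$, this proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{s:upper}

The coefficients and probabilities in Lemma~\ref{lem:key} are piecewise continuous in $\omega$. The matrix $B(\omega)$ is bounded on $[0,\Omega]$, by part (ii) with $p=0$ and the linear independence of the $\phi_k$ on the window. So \eqref{eq:B} is well defined.

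Set $U_\omega=V_\omega=0$ for $\omega>\Omega$. Write $e_p=\A^{[p]}e^{\ii\omega\cdot}$ and $\Delta_p=\A^{[p]}\Delta_\omega$. Then $|e_p|\le v_p(\omega)$, where for $p>0$ we use $|e_1|\le2/\omega$ and integrate $p-1$ more times. The moment condition permits differentiation under the integral sign, and
\begin{align*}
(C^{[p,q]}-\widehat C^{[p,q]})(s,t)
&=\operatorname{Re}\int\E\Bigl[e_p(s)\overline{e_q(t)}-(e_p-\Delta_p)(s)\overline{(e_q-\Delta_q)(t)}\Bigr]\dd F\\
&=\operatorname{Re}\int\Bigl(\E\Delta_p(s)\,\overline{e_q(t)}+e_p(s)\,\overline{\E\Delta_q(t)}-\E\bigl[\Delta_p(s)\overline{\Delta_q(t)}\bigr]\Bigr)\dd F .
\end{align*}
For $\omega\le\Omega$, Lemma~\ref{lem:key} and Cauchy--Schwarz bound the integrand by
\[
(128+7744m)\,\tau^{2m}u_pu_q/\cos^2\alpha\le\varepsilon_mu_pu_q .
\]
For $\omega>\Omega$ the integrand is $e_p(s)\overline{e_q(t)}$, of modulus at most $v_pv_q$. This proves \eqref{eq:main}.

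For the coupling, label the finitely many outcomes of $(U_\omega,V_\omega)$ by $j$, with probabilities $\pi_j(\omega)$. Let $Z_1,Z_2$ be independent Gaussian white noises on the pairs $(\omega,j)$ with control measure $\pi_j(\omega)F(\mathrm d\omega)$. Put
\[
f_0(t)=\int\cos\omega t\dd Z_1+\int\sin\omega t\dd Z_2,\qquad
\widehat f_0(t)=\int U_{\omega,j}(t)\dd Z_1+\int V_{\omega,j}(t)\dd Z_2 .
\]
These processes have the required laws, and $\E\{f_p(t)-\widehat f_p(t)\}^2=\int\E|\Delta_p(t)|^2\dd F$. The same two bounds on the integrand apply. \qed

\paragraph{The case $m=1$.}
Here $A(\zeta)$ vanishes at $\theta=0$. The identities $\delta_d(0)=0$ and $\delta_*'(0)=0$ give $P_{\pm1/2}=e^{\mp\ii\theta/2}$ and $\gamma_{\pm1/2}=1/2\mp y$. So $\omega$ is rounded at random to a neighboring lattice frequency with linear interpolation weights, which gives \eqref{eq:hat}.

To recover \eqref{eq:JH}, assume its hypotheses, and let $n=a+b$, $g=\omega^nS$, and $L\ge2W$. Let $\bar S_k$ be \eqref{eq:hat} with the integral taken over $\mathbb R$. On the support of the $k$th triangle,
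\[
\omega_k^n|S(\omega_k)-S(\omega)|\le|g(\omega_k)-g(|\omega|)|+\frac{n\pi}L\Bigl(|\omega|+\frac\pi L\Bigr)^{n-1}S(\omega).
\]
Almost every point lies in at most four supports, and the triangles sum to at most two. Hence
\[
\sum_k\omega_k^n|S(\omega_k)-\bar S_k|\le4\int_0^\infty|g'|+2n\int_{\mathbb R}\Bigl(|\omega|+\frac\pi L\Bigr)^{n-1}S(\omega)\dd\omega=O(1).
\]
We have $B_{kk}=\bar S_k$ for $k\le K-3$ and $0\le B_{kk}\le\bar S_k$ otherwise. As $g$ is bounded and $|D^a\phi_k(s)D^b\phi_k(t)|\le\omega_k^n/L$, the $(a,b)$ blocks of $\widetilde C$ and $\widehat C$ differ by $O(L^{-1})$, uniformly in $K$. The tails in \eqref{eq:JH} and \eqref{eq:main} differ by at most $\sup g/(2L)$, so \eqref{eq:JH} follows.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{s:lower}

Let $\theta_0=2\alpha$, so that $\tau=\tan(\theta_0/4)$. Norms and inner products refer to the uniform probability measure on $[-\theta_0,\theta_0]$. Put $d_0^2=\tau^{2m}/(3000m^5)$.

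\paragraph{Step 1: no stencil approximates a constant too well.}
Let $P=\sum_{n\in J}c_ne^{\ii n\theta}$, where $J$ is any set of $m$ consecutive half-integers. We show that $\epsilon:=\|1-P\|\ge d_0$.

We may assume $\epsilon\le1/2$. Then $\|P\|\ge1/2$, so $\sum|c_n|^2\ge1/(4m)$. Let $n^*=\max_J|n|$ and $s=\min\{\theta_0/(2m),\pi/(2n^*)\}$. Every $n\in J$ has $|n|\ge1/2$ and $|n|/n^*\ge1/(2m-1)$, so
\[
|\sin ns|\ge2|n|s/\pi\ge\theta_0/(2\pi m).
\]
The function $g(\theta)=P(\theta+s)-P(\theta-s)$ has coefficients $2\ii c_n\sin ns$. By Parseval's identity,
\begin{equation}\label{eq:big}
\sup_{|\theta|\le\pi}|g(\theta)|^2\ge\frac{\theta_0^2}{4\pi^2m^3}.
\end{equation}
On the other hand, with $\theta_1=\theta_0(1-1/(2m))$, we have $\int_{-\theta_1}^{\theta_1}|g|^2\dd\theta\le8\theta_0\epsilon^2$. The function $|g(\theta)|^2+|g(-\theta)|^2$ is a cosine polynomial of degree at most $m-1$. It is therefore a polynomial $G$ of degree at most $2m-2$ in $z=\sin(\theta/2)/\sin(\theta_1/2)$, and $G\ge0$ on $[-1,1]$. Since $\sin(\theta_1/2)\ge\theta_0/(2\pi)$, a change of variable gives $\int_{-1}^1G\dd z\le16\pi\epsilon^2$. Expanding $G$ in Legendre polynomials gives
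\[
\sup_{[-1,1]}G\le\tfrac12(2m-1)^2\int_{-1}^1G\dd z\le32\pi m^2\epsilon^2 .
\]
Chebyshev's growth bound now yields
\[
\sup_{|\theta|\le\pi}|g(\theta)|^2\le32\pi m^2\epsilon^2\cot^{2m-2}(\theta_1/4)\le32\pi e^2m^2\epsilon^2\tau^{2-2m}.
\]
The last step uses that $\theta^{-2}\tan(\theta/4)$ decreases on $(0,\pi]$ and that $(1-1/(2m))^{2m-2}\ge1/e$. Combining this with \eqref{eq:big}, $\tau\le\theta_0/\pi$, and $128\pi e^2<3000$ proves the claim.

\paragraph{Step 2: real stencils.}
The even functions among the $D^a\phi_k$ are multiples of $\cos n\theta$, where $n$ runs over the positive elements of $\mathbb L=\mathbb Z+(a+1)/2$. The remaining functions are odd. Let $\mathcal V_j$ be the span of $\cos n\theta$ for $n=j,\ldots,j+m-1$, with $0<j\in\mathbb L$. For $x\in\mathbb Z+a/2$, put
\[
\psi_x=\cos x\theta,\qquad d(x)=\inf_j\operatorname{dist}(\psi_x,\mathcal V_j)/\|\psi_x\| .
\]
We claim that $\liminf_{x\to\infty}d(x)\ge d_0$.

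The Gram matrices of the defining bases of the $\mathcal V_j$ are positive definite. As $j\to\infty$ they converge to half the Gram matrix of $1,e^{\ii\theta},\ldots,e^{\ii(m-1)\theta}$, which is also positive definite. So the projections of $\psi_x$ on the $\mathcal V_j$ have uniformly bounded coefficients. Take any sequence $(x,j)$ with $x\to\infty$. Pass to a subsequence along which these coefficients converge and either $|j-x|\to\infty$ or $j-x$ is constant. By the Riemann--Lebesgue lemma, $\|\psi_x\|^2\to1/2$. In the first case the projection tends to zero, and the relative distance tends to one. In the second case the residual is $\operatorname{Re}\{e^{\ii x\theta}(1-P)\}+o(1)$ for a fixed $P$ as in Step 1. Its squared norm tends to $\|1-P\|^2/2\ge d_0^2/2$. This proves the claim.

\paragraph{Step 3: positive semidefiniteness.}
Any $m$-banded $B$ can be written as $\sum_ib_ib_i^\top$ with $b_i$ supported in $\{i,\ldots,i+2m-1\}$. Indeed, the Cholesky factor of $B+\delta I$ has this support and stays bounded as $\delta\downarrow0$. Let $\omega=\pi x/L$, and let $\xi_i$ be the even part of $\omega^{-a}\sum_kb_{ik}D^a\phi_k$. Each $\xi_i$ lies in some $\mathcal V_j$.

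Let $\varepsilon=\omega^{-2a}\|C^{[-a,-a]}-\widehat C^{[-a,-a]}\|_\infty$. Since $C^{[-a,-a]}=\omega^{2a}\cos\omega(s-t)$, averaging the error over the four points $(\pm s,\pm t)$ gives
\[
\Bigl|\sum_i\xi_i(\theta)\xi_i(\theta')-\psi_x(\theta)\psi_x(\theta')\Bigr|\le\varepsilon .
\]
Integrate this on the diagonal, and then against $\widehat\psi(\theta)\widehat\psi(\theta')$ with $\widehat\psi=\psi_x/\|\psi_x\|$. Both $\sum\|\xi_i\|^2$ and $\sum\langle\xi_i,\widehat\psi\rangle^2$ are then within $\varepsilon$ of $\|\psi_x\|^2$. Consequently
\[
2\varepsilon\ge\sum_i\bigl(\|\xi_i\|^2-\langle\xi_i,\widehat\psi\rangle^2\bigr)\ge d(x)^2\sum_i\|\xi_i\|^2\ge d(x)^2\bigl(\|\psi_x\|^2-\varepsilon\bigr).
\]
As $d(x)\le1$, we obtain $\varepsilon\ge d(x)^2\|\psi_x\|^2/3$. This bound does not involve $K$ or $B$, and its lower limit as $x\to\infty$ is at least $d_0^2/6=\tau^{2m}/(18000m^5)$. The first assertion follows. Taking $a=0$ gives the lower bound on $\mathcal E_m(L)$. The upper bound is \eqref{eq:main} with $p=q=0$ and $K\to\infty$. \qed

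\subsection{Proofs of Corollary~\ref{cor:rates} and Proposition~\ref{prop:point}}\label{s:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In all three cases, $m$, $h$, and $1/\cos\alpha$ grow at most polynomially in $K$.

(i) Here $\log\tau\sim-(\pi/2)K^{-1/4}$, so the boundary term is $\exp\{-(\pi+o(1))K^{1/4}\}$. Also $\Omega\sim\pi K/(2W)$ and $S(\omega)\sim c\,\omega^{-2\nu-1}$, which gives the displayed bound. By Theorem~\ref{thm:upper}, the same bound with $b=a$ holds for the mean-square error.

For optimality we use the following case of the theorem of \citet{Wi}. If a bounded spectral density $g$ satisfies $g(\omega)\sim c\,\omega^{-\beta}$ with $\beta>1$, then the eigenvalues of its covariance operator on $L^2[-W,W]$ satisfy $\lambda_j\sim g(\pi j/(2W))$. Apply this to $g=\omega^{2a}S$. The best time-averaged error in $K$ dimensions is the Karhunen--Lo\`eve error
\[
\frac1{2W}\sum_{j>K}\lambda_j\sim\frac1\pi\int_{\pi K/(2W)}^\infty g(\omega)\dd\omega .
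\]
It is a lower bound for our error and matches the upper bound.

(ii) Analyticity at the origin implies $\int e^{c\omega}\dd F<\infty$ for some $c>0$ \citep[Chapter~7]{Luk}. Since $\Omega\ge\pi K/(8W)$ and $\tau=\sqrt2-1$, both terms in \eqref{eq:main} are exponentially small.

(iii) Here $\Omega\ge(\pi/2)K^{1/2}\log K$, so the tail is $O(\exp\{-cK\log^2K\})$. The boundary term has the stated size because $2m\sim K$ and $\log\tau\sim-\frac12\log K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
For all kernels considered, Poisson summation gives $L^{-1}\sum_{k\text{ odd}}S(\omega_k)=\sum_{i\in\mathbb Z}(-1)^iC(2Li)$. Hence
\begin{equation}\label{eq:img}
C(0)-\widetilde C(0,0)=2\sum_{i\ge1}(-1)^{i+1}C(2Li)+\frac1L\sum_{k>K,\ k\text{ odd}}S(\omega_k).
\end{equation}

(i) Let $g(s)=e^{-s^2/2}$, $c_j=3^{-j}j^{-2}$, and
\[
C(s)=g(s)+\sum_{j\ge1}c_j\{g(s-2\cdot3^j)+g(s+2\cdot3^j)\}.
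\]
Then $S(\omega)=\sqrt{2\pi}\,g(\omega)\{1+2\sum_jc_j\cos(2\cdot3^j\omega)\}$. The expression in braces is nonnegative and bounded, with a bounded derivative, so all the hypotheses hold. Let $L=3^J$. Then $C(2L)\ge c_J$. Each center $0$ or $\pm2\cdot3^j$ either lies in $[-2L,2L]$ or is an odd multiple of $2L$. It is thus at distance at least $2L$ from every point $4Li$ with $i\ge1$. The negative terms in \eqref{eq:img} therefore sum to $O(e^{-2L^2})$, and the error is at least $2c_J-O(e^{-2L^2})\ge c_J$ for large $J$.

(ii) In these families $C$ and $S$ decrease on $[0,\infty)$. By \eqref{eq:img},
\[
\|C-\widetilde C\|_\infty\ge2\{C(2L)-C(4L)\}+\frac1\pi\int_{\pi(K+2)/(2L)}^\infty S(\omega)\dd\omega .
\]
For a Mat\'ern kernel the first term is at least $ce^{-c'L}$ for $L\ge W$. Use it when $L\le(\nu/c')\log K$, and use the second term otherwise. For the rational quadratic kernel the first term is at least $cL^{-2\chi}$, and the second is bounded below by a positive constant when $L\ge K$. For $C(s)=e^{-s^2/(2\rho^2)}$, use the first term when $L^2\le\pi\rho^2K/4$ and the second otherwise. Each is then at least $\exp\{-(\pi/2+o(1))K\}$.
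\end{proof}

\subsection{Proof of Proposition~\ref{prop:post}}\label{s:post}

This is a standard perturbation argument for Bayes' formula \citep[see][]{St}. Given $\vartheta$, couple the two ensembles as in Theorem~\ref{thm:upper}, using jointly measurable versions. Let $\ell(y)$ and $\widehat\ell(y)$ be the two Gaussian likelihoods, and let $\widehat\Psi=\Psi(\vartheta,\widehat{\mathfrak f})$. Put $Z(y)=\E\ell(y)$ and $N(y)=\E[\Psi\ell(y)]$, and define $\widehat Z$ and $\widehat N$ in the same way. Since $|\widehat N|\le\widehat Z$,
\[
Z\,\bigl|N/Z-\widehat N/\widehat Z\bigr|\le|N-\widehat N|+|Z-\widehat Z| .
\]
Integration over $y$ bounds the quantity of interest by
\[
\E|\Psi-\widehat\Psi|+2\E\int|\ell(y)-\widehat\ell(y)|\dd y .
\]
The $L^1$ distance between $N(z,\sigma^2I)$ and $N(z',\sigma^2I)$ is at most $\|z-z'\|_2/\sigma$. Given $\vartheta$, Theorem~\ref{thm:upper} and Jensen's inequality therefore bound the two terms by $Mb(\vartheta)$ and $2\sqrt n\,b(\vartheta)/\sigma$. Integrating over $\vartheta$ proves the inequality.

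If $L$ is fixed and $m=\lfloor K/4\rfloor$, then $\varepsilon_m(1+h)^{2r}\to0$ and $\Omega\to\infty$. So $b(\vartheta)\to0$, while $b(\vartheta)^2$ is at most a constant times $\int(1+\omega^{2r})\dd F_\vartheta$. Dominated convergence completes the proof. \qed

\end{document}
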